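\documentclass[11pt]{article}

\title{Biconjugation of Set--Valued Functions by a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\proof}{ {\sc Proof.\quad}}
\newcommand{\pend}{\hfill $\square$\par\medskip}
\newcommand{\of}[1]{\left( #1 \right)}
\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\st}{\,|\;}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OLR}{\overline{\mathbb{R}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PT}{\mathcal{P}^{\vartriangle}}
\newcommand{\dom}{{\rm dom\,}}
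\newcommand{\epi}{{\rm epi\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\co}{{\rm co\,}}
\newcommand{\idif}{\mathbin{-^{\negmedspace\centerdot}}}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Schrage's biconjugation theorem for functions whose
values are subsets of a pre--ordered locally convex space. Improper functions
are included, and so is the exact criterion for omitting the zero functional.
The closed convex hull, the set--valued biconjugate and the biconjugates of the
scalarizations are all read off from one cone of affine inequalities. The only
result quoted is the separation of a point from a closed convex set, and it is
applied once.

{\bf Classcode:} 49N15, 54C60, 90C46
\end{abstract}

\section{Introduction}

In this note, we give a short proof of the biconjugation theorem of Schrage
\cite[Theorem 4.5]{Schrage}, the central result of her conjugation theory for
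set--valued functions. The theorem identifies the biconjugate of an arbitrary
function $g$ with its closed convex hull, expresses both through the
scalarizations of $g$, and says exactly when the scalarization by the zero
functional can be left out. Results of this kind supply the dual representations
of set--valued risk measures, compare \cite{HHR}.

A set--valued Fenchel--Moreau theorem was first obtained by Hamel
\cite[Theorem 2]{Hamel}, by separation in the product space. It uses a different
conjugate and covers closed convex functions that are proper, constantly empty
or constantly the whole space, compare \cite[Theorem 2.10]{Ararat}. The proofs in
\cite{Schrage}, \cite[Theorem 5.33]{HamelSchrage} and \cite[Theorem 5.8]{Survey}
have three stages. The function is represented by the closures of its
scalarizations, the set--valued conjugate is computed from the scalar conjugates,
and a scalar biconjugation theorem is applied to each scalarization.

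We need none of these stages. Consider the cone $K$ of affine inequalities that
hold on the epigraph of $g$. A translate of an affine inequality is again an
affine inequality, and this alone shows that $g^{**}$ describes the solution set
of $K$. Sorting $K$ by the functional on the image space gives the scalar
biconjugates, and one separation gives the closed convex hull. Both implications
of the criterion on the zero functional then follow by asking whether some member
of $K$ depends on the image variable. This last step adapts a classical scalar
argument, see \cite[Theorem 12.1]{Rockafellar}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:minorants}
describes the hull and the scalarizations in terms of $K$. The theorem is proven
in Section \ref{sec:biconj}, where the proof is also compared with earlier ones.
Section \ref{sec:further} collects some by--products. The chain rule and the
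duality results under constraint qualifications in \cite[Section 5]{Schrage} are
separate statements and are not treated here.

\section{Preliminaries; Separation and Residuation}\label{sec:prelim}

Throughout, $X$ and $Z$ are real separated locally convex spaces, and $X^*$,
$Z^*$ are their topological duals. We use the Hahn--Banach theorem in the
following form.

\begin{lemma}\cite[Chapter I, Corollary 1.4]{EkelandTemam}\label{lem:sep}
Let $M$ be a nonempty closed convex subset of a real separated locally convex
space and let $p\notin M$. Then there is a continuous affine function $a$ with
$a\leq 0$ on $M$ and $a(p)>0$.
\end{lemma}

\subsection{Scalar functions}

Let $\OLR=\R\cup\cb{\pm\infty}$, with $\inf\emptyset=+\infty$ and
$\sup\emptyset=-\infty$. For $f:X\to\OLR$, set
\[
f^*(x^*)=\sup_{x\in X}\of{x^*(x)-f(x)},\qquad
f^{**}(x)=\sup_{x^*\in X^*}\of{x^*(x)-f^*(x^*)}.
\]
The first term of each difference is real, so these differences are unambiguous
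and agree with the $\inf$--differences of \cite{Schrage}. For $r\in\R$, the
inequality $f^*(x^*)\leq r$ means $x^*-r\leq f$. Hence the definition of $f^{**}$
can be rewritten as
\begin{equation}\label{eq:scalar}
f^{**}(x)=\sup\cb{x^*(x)-r\st x^*\in X^*,\ r\in\R,\ x^*-r\leq f}.
\end{equation}

\subsection{Functions with values in $\PT$}

Let $C\subseteq Z$ be a convex cone containing $0$. As in \cite{Schrage}, the
cone
\[
C^-=\cb{z^*\in Z^*\st \forall c\in C:\ z^*(c)\leq 0}
\]
is assumed to differ from $\cb{0}$. Write $\PT=\cb{A\subseteq Z\st A=A+C}$. This
set is ordered by $\supseteq$, so suprema are intersections. The intersection of
the empty family is $Z$. The role of a difference is played by the residuation
\begin{equation}\label{eq:res}
A\idif B=\cb{z\in Z\st B+z\subseteq A}.
\end{equation}

For $g:X\to\PT$, let
\[
\dom g=\cb{x\in X\st g(x)\neq\emptyset},\qquad
\epi g=\cb{(x,z)\in X\times Z\st z\in g(x)}.
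\]
We call $g$ proper if $\dom g\neq\emptyset$ and $Z$ is not a value of $g$. For
set--valued and scalar functions alike, the closed convex hull is defined by
$\epi(\cl\co g)=\cl\co(\epi g)$.

\section{Scalarization and Conaffine Minorants}\label{sec:minorants}

The dual variables of \cite{Schrage} are the elements of
$\A=X^*\times C^-\times\R$. We regard $a=(x^*,z^*,r)\in\A$ as the affine function
\[
a(x,z)=x^*(x)+z^*(z)-r
\]
on $X\times Z$ and call $z^*$ its direction. The associated conaffine function
$S_a:X\to\PT$ is
\[
S_a(x)=\cb{z\in Z\st a(x,z)\leq 0}.
\]
If the direction is zero, then each value of $S_a$ is $\emptyset$ or $Z$.
Otherwise, each value is a closed half--space and thus differs from $Z$.

\begin{definition}\label{def:K}
For $g:X\to\PT$, set
\[
K=\cb{a\in\A\st a\leq 0\text{ on }\epi g},
\]
and let $K(z^*)$ consist of the members of $K$ with direction $z^*\in C^-$.
The scalarization of $g$ by $z^*$ is
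\[
\vp_{g,z^*}(x)=\inf\cb{-z^*(z)\st z\in g(x)}.
\]
\end{definition}

The set $K$ is closed under sums and nonnegative multiples. Its members are those
$a$ for which $S_a$ is a minorant of $g$.

\begin{proposition}\label{prop:hull}
For $g:X\to\PT$ and $x\in X$,
\[
(\cl\co g)(x)=\bigcap_{a\in K}S_a(x).
\]
\end{proposition}
\proof
If $\epi g=\emptyset$, then the constant $1$ belongs to $K$ and both sides are
empty. So let $(x_0,z_0)\in\epi g$. For $a\in K$, the set $\cb{a\leq 0}$ is
closed, convex and contains $\epi g$, which gives $\subseteq$.

If $z\notin(\cl\co g)(x)$, then Lemma \ref{lem:sep} provides
$a=(x^*,z^*,r)\in X^*\times Z^*\times\R$ with $a\leq 0$ on $\epi g$ and
$a(x,z)>0$. For all $c\in C$ and $t>0$ we have $(x_0,z_0+tc)\in\epi g$, so
$a(x_0,z_0)+tz^*(c)\leq 0$. Thus $z^*\in C^-$ and $a\in K$, while
$z\notin S_a(x)$.
\pend

\begin{proposition}\label{prop:scalar}
For $g:X\to\PT$, $z^*\in C^-$ and $x\in X$,
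\[
\cb{z\in Z\st (\vp_{g,z^*})^{**}(x)\leq -z^*(z)}=\bigcap_{a\in K(z^*)}S_a(x).
\]
\end{proposition}
\proof
By Definition \ref{def:K},
\begin{equation}\label{eq:minorant}
x^*-r\leq\vp_{g,z^*}\quad\Leftrightarrow\quad (x^*,z^*,r)\in K.
\end{equation}
By \eqref{eq:scalar}, $z$ therefore lies in the left hand side if and only if
$x^*(x)-r\leq -z^*(z)$ for all $(x^*,z^*,r)\in K(z^*)$.
\pend

\section{Biconjugation of Set--Valued Functions}\label{sec:biconj}

\begin{definition}\cite[Definitions 4.1 and 4.4]{Schrage}
The conjugate $g^*:\A\to\PT$ and the biconjugate $g^{**}:X\to\PT$ of
$g:X\to\PT$ are
\[
g^*(a)=\bigcap_{x\in X}\of{S_a(x)\idif g(x)},\qquad
g^{**}(x)=\bigcap_{a\in\A}\of{S_a(x)\idif g^*(a)}.
\]
\end{definition}

\begin{proposition}\label{prop:biconj}
For $g:X\to\PT$ and $x\in X$,
\[
g^{**}(x)=\bigcap_{a\in K}S_a(x).
\]
\end{proposition}
\proof
For $a\in\A$ and $w\in Z$, the translate $a_w(x,z)=a(x,z+w)$ differs from $a$ by
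a constant, so $a_w\in\A$. By \eqref{eq:res}, the two definitions read
\begin{align*}
w\in g^*(a)\quad&\Leftrightarrow\quad a_w\in K,\\
z\in g^{**}(x)\quad&\Leftrightarrow\quad
   a_w(x,z)\leq 0\ \text{ for all } a\in\A \text{ and } w\in g^*(a).
\end{align*}
By the first line, every $a_w$ occurring in the second line belongs to $K$, and
every member of $K$ occurs there, with $w=0$.
\pend

\begin{theorem}[Biconjugation Theorem]\label{thm:main}
Every function $g:X\to\PT$ satisfies
\begin{equation}\label{eq:main}
\forall x\in X:\quad (\cl\co g)(x)=g^{**}(x)
 =\bigcap_{z^*\in C^-}\cb{z\in Z\st (\vp_{g,z^*})^{**}(x)\leq -z^*(z)}.
\end{equation}
Moreover, the following are equivalent.
\begin{itemize}
\item[(a)] The function $\cl\co g$ is proper, constant $\emptyset$ or
constant $Z$.
\item[(b)] Formula \eqref{eq:main} holds with $C^-\setminus\cb{0}$ in place of
$C^-$.
\end{itemize}
\end{theorem}
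\proof
By Propositions \ref{prop:hull}, \ref{prop:biconj} and \ref{prop:scalar}, all
three sets in \eqref{eq:main} equal
\[
h(x):=\bigcap_{a\in K}S_a(x).
\]
Let $K'=K\setminus K(0)$ and $h'(x)=\bigcap_{a\in K'}S_a(x)\supseteq h(x)$. By
Proposition \ref{prop:scalar}, (b) says that $h=h'$.

Suppose $K'=\emptyset$, so that $h'\equiv Z$. Each value of $h$ is $\emptyset$ or
$Z$, so $h$ is not proper. Nor is $h\equiv\emptyset$, since this would give
$K=\A$, and $\A$ has members with nonzero direction. Thus both (a) and (b) say
that $h\equiv Z$.

Suppose there is $b\in K'$. Then $h(x)\subseteq S_b(x)\neq Z$ for all $x$, so (a)
holds. If $z\notin h(x)$, choose $a\in K$ with $a(x,z)>0$. The function
$b+na\in K$ is positive at $(x,z)$ for all large $n\in\N$, and its direction
vanishes for at most one $n$. Hence $z\notin h'(x)$, so (b) holds as well.
\pend

The proof in \cite{Schrage} rests on four ingredients that are absent here.
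\begin{itemize}
\item The scalar Fenchel--Moreau theorem. We use only \eqref{eq:scalar}, which
restates a definition.
\item The representation of $\cl\co g$ by the hulls of the scalarizations
\cite[Proposition 3.3, Corollary 3.4]{Schrage}. It is obtained there from one
separation in $Z$ and two in $X\times Z$.
\item The calculus of half--spaces with extended real levels and the resulting
formula for $g^*$ \cite[Lemma 2.5, Propositions 3.6 and 4.2]{Schrage}.
Proposition \ref{prop:biconj} does not evaluate $g^*$, and it makes no exception
for $z^*=0$ or for the values $\emptyset$ and $Z$.
\item The structure of improper closed convex functions, taken there from
\cite[Proposition 5]{Hamel}. It is not needed because the two cases above are
distinguished by $K$ rather than by the values of $g$.
\end{itemize}

The devices that remain have classical origins. Describing a biconjugate by
shifted elementary minorants is the basic principle of generalized conjugation,
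compare \cite{Moreau} and, for residuated image spaces, \cite{GMS}.
Proposition \ref{prop:biconj} is an instance of it. Adding a multiple of one
inequality to another is the usual way to dispose of vertical half--spaces, see
\cite[Chapter I, Proposition 3.1]{EkelandTemam}, and it also appears in
\cite[Proposition 3.3]{Schrage}. Our arrangement is closest to the scalar proof
of \cite[Theorem 12.1]{Rockafellar}, which starts from all half--spaces
containing the epigraph and notes that, for a proper function, not all of them
are vertical. A counterpart of Proposition \ref{prop:hull}, for a scalar
conjugate defined as the support function of the graph, is
\cite[Remark 3.10]{NSTY}. The contribution of this note is that these elementary
steps give the whole of Theorem \ref{thm:main} without the four ingredients above.

\section{Further Representation Results}\label{sec:further}

Nothing in this section is needed for Theorem \ref{thm:main}. The scalar
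representation \cite[Proposition 3.3]{Schrage}, which we bypassed, follows
without a further separation.

\begin{corollary}
For $g:X\to\PT$ and $x\in X$,
\[
(\cl\co g)(x)=\bigcap_{z^*\in C^-\setminus\cb{0}}
  \cb{z\in Z\st (\cl\co\vp_{g,z^*})(x)\leq -z^*(z)}.
\]
\end{corollary}
\proof
The preimage of $\cl\co(\epi\vp_{g,z^*})$ under $(x,z)\mapsto(x,-z^*(z))$ is
closed, convex and contains $\epi g$. This gives $\subseteq$.

Let $z\notin(\cl\co g)(x)$. By Proposition \ref{prop:hull} there is
$a=(x^*,z^*,r)\in K$ with $a(x,z)>0$. If $z^*\neq 0$, then \eqref{eq:minorant}
yields
\[
(\cl\co\vp_{g,z^*})(x)\geq x^*(x)-r>-z^*(z).
\]
If $z^*=0$, then the closed convex set $\cb{x^*\leq r}$ contains $\dom g$ but not
$x$, so the closed convex hull of every scalarization is $+\infty$ at $x$. In
both cases, $z$ is not in the right hand side.
\pend

\begin{remark}
If $(\cl\co g)(x)=Z$ for one $x$, then $K=K(0)$, and by Proposition
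\ref{prop:hull} every value of $\cl\co g$ is $\emptyset$ or $Z$. This recovers
the description of improper closed convex functions mentioned above.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} allows more directions than $0$ to be
omitted. Let $M\subseteq C^-$ be such that, for all $w^*\in M$ and $z^*\in C^-$,
we have $w^*+nz^*\in M$ for infinitely many $n\in\N$. Examples are
$C^-\setminus L$ for a linear subspace $L\subseteq Z^*$, and the set of those
elements of $C^-$ which are negative on $C\setminus(-C)$. If some $b\in K$ has
its direction in $M$, then the argument with $b+na$ proves \eqref{eq:main} with
$M$ in place of $C^-$. Otherwise, the intersection over $M$ is constant $Z$ by
Proposition \ref{prop:scalar}.
\end{remark}

\begin{example}
Let $Z=\R$, $C=\R_+$ and $g(x)=\cb{t\in\R\st f(x)\leq t}$, where $f:X\to\OLR$.
The nonzero directions are $z^*(t)=-st$ with $s>0$. For these,
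$\vp_{g,z^*}=sf$ and $(sf)^{**}=sf^{**}$. Theorem \ref{thm:main} thus states that
$f^{**}=\cl\co f$ if and only if $\cl\co f$ is proper or constant $\pm\infty$.
The scalar Fenchel--Moreau theorem is obtained as a special case.
\end{example}

\end{document}
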